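\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\hh}{\mathbf h}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Sharp Minimax Bounds for the N-W Estimator]{Sharp Minimax Bounds for the Nadaraya-Watson Estimator of the Transition Density under a Bounded Path-Dependent Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie and Sacko (2025) estimate the transition density of a scalar diffusion from $N$ independent continuous paths by a Nadaraya-Watson (NW) estimator, and obtain the rate $N^{-\beta/(\beta+1)}$. We determine how far this rate can be improved when the drift is bounded but may depend on the past. The lag is fixed, and the diffusion coefficient is elliptic and of class $C_b^\beta$. On every ball of such drifts with $\beta-1$ bounded derivatives, the minimax integrated risk, divided by an explicit constant, is equivalent to $\log(N)/(\beta N)$. The NW estimator attains this value with a suitable kernel and deterministic bandwidths. The logarithm remains necessary for smooth equations with one delay equal to the lag, and for measurable drifts whose memory is arbitrarily short and arbitrarily weak. Bandwidths selected on a dyadic grid by penalized comparison to overfitting attain the optimal rate. The minimax lower bounds use the memory of the drift, and are not claimed for the purely Markovian model.
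\end{abstract}
\maketitle

\noindent
{\bf Keywords:} Path-dependent drift; Transition density; Nadaraya-Watson estimator; Exact minimax constant; PCO method.

\section{Introduction}

Consider a scalar process $X$, started from $x_0\in\R$, such that
\begin{equation}\label{sde}
dX_u=a_u(X)du+\sigma(X_u)dW_u\ ;\quad u\in[0,2T].
\end{equation}
Here $W$ is a Brownian motion, $\sigma$ is bounded and elliptic, and the drift $a_u(X)$ is a bounded functional of the path up to time $u$. Fix $t_0\in(0,T)$ and a lag $t\in(0,T]$, and put $L:=T-t_0$. Let $S$ be uniform on $[t_0,T]$ and independent of $X$. Write $s_a$ for the density of $(X_S,X_{S+t})$, write $f_a$ for that of $X_S$, and put
\[
p_a(x,y):=\frac{s_a(x,y)}{f_a(x)}.
\]
For a Markovian drift $a_u(X)=b(X_u)$, this is the transition density at lag $t$, and we keep that name in general. The problem is to estimate $p_a$ on $I\times\R$, where $I$ is a compact interval, from independent copies $X^1,\dots,X^N$ of $X$ observed on $[0,2T]$.

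In the Markovian case, this observation scheme was studied by Comte and Marie (2025) with a least squares method, and by Marie and Sacko (2025) with a Nadaraya-Watson method. To define the latter, let $K$ be a kernel, $K_h:=h^{-1}K(\cdot/h)$, and $Q_\hh:=K_{h_1}\otimes K_{h_2}$ for $\hh=(h_1,h_2)\in(0,1]^2$. Consider the occupation measures
\[
\mu:=\frac1L\int_{t_0}^T\delta_{(X_v,X_{v+t})}dv
\quad\text{and}\quad
\mu_1:=\frac1L\int_{t_0}^T\delta_{X_v}dv,
\]
and their copies $\mu^i$ and $\mu_1^i$ computed from $X^i$. Given $\ell\in(0,1]$ and a threshold $m>0$, the estimator is
\begin{equation}\label{nw}
\widehat p_{\hh,\ell}(x,y):=\frac{\widehat s_\hh(x,y)}{\widehat f_\ell(x)}\mathbf 1_{\widehat f_\ell(x)>m/2},
\quad
\widehat s_\hh:=\frac1N\sum_{i=1}^NQ_\hh\star\mu^i,
\quad
\widehat f_\ell:=\frac1N\sum_{i=1}^NK_\ell\star\mu_1^i.
\end{equation}
Marie and Sacko bound the integrated variance of $\widehat s_\hh$ by $\|K\|^4/(Nh_1h_2)$. For smooth bounded coefficients and a kernel of order $\beta$, they deduce the rate $N^{-\beta/(\beta+1)}$.

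The estimator (\ref{nw}) makes no use of the Markov property. It remains meaningful when the drift contains a delay or a running average, so (\ref{sde}) is a natural model in which to ask whether it can be improved. Assume that $\sigma\in C_b^\beta$, and let $a$ range over a ball $\mathcal A$ of drifts with $\beta-1$ bounded Fr\'echet derivatives. Our main result is
\begin{equation}\label{main}
\inf_{\widetilde p}\sup_{a\in\mathcal A}
\frac{\E_a(\|\widetilde p-p_a\|_{I\times\R}^2)}{\kappa_p(a)}\sim\frac{\log N}{\beta N},
\quad
\kappa_p(a):=\frac1{\pi L}\int_{I\times\R}\frac{p_a(x,y)}{f_a(x)\sigma(x)\sigma(y)}dxdy,
\end{equation}
and the estimator (\ref{nw}) attains this value. Thus the polynomial rate can be replaced by $\log(N)/N$ without changing the estimator, and on these classes no method improves even the constant. The logarithm is already necessary for equations with a single delay equal to $t$. It is also necessary for measurable drifts which are uniformly close to a Markovian one and only see the last $\tau$ units of time, however small the fixed number $\tau>0$ is.

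It has been known since Castellana and Leadbetter (1986) that irregular paths reduce the variance of kernel estimators. See also Bosq (1997), and Blanke and Bosq (2000) for minimax rates, including $\log(T)/T$, on classes of processes defined by conditions on their joint densities. For the invariant density of a planar ergodic diffusion, rates which are parametric up to a logarithm go back to Dalalyan and Reiss (2007). The closest lower bound that we know is that of Amorino and Gloter (2021), who prove that $\log(T)/T$ is the pointwise minimax rate in that problem. The pair $(X_v,X_{v+t})$ locally resembles a planar Brownian motion, so these results suggest the order of our variance term, which is Varadhan's (1969) logarithmic divergence of self-intersections. They give neither a constant nor a lower bound here, because our two coordinates belong to the same scalar path and cannot be perturbed separately. For discretely observed Markov chains, L\"offler and Picard (2021) improve the usual bivariate rate by using the spectral decay of the transition operator.

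Section \ref{s:prelim} states the assumptions and the properties of $s_a$ and $f_a$. Section \ref{s:upper} gives the risk bounds on (\ref{nw}), and Section \ref{s:lower} gives the lower bounds. Section \ref{s:pco} treats the penalized comparison to overfitting (PCO) bandwidths. The proofs are in Appendix \ref{s:proofs}.

\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item The $\LL^2$-norm and inner product, on $\R$ or $\R^2$, are $\|.\|$ and $\langle.,.\rangle$. For $w:\R\to\R_+$, put $\|g\|_w^2:=\int g(x,y)^2w(x)dxdy$. The case $w=\mathbf 1_I$ is written $\|.\|_{I\times\R}$.
\item The Fourier transform of $g$ is $g^*$, and $H^r$ is the $\LL^2$-Sobolev space of order $r\in\R$. The space $C_b^j$ consists of the $C^j$ functions whose derivatives of orders $0,\dots,j$ are bounded.
\item The filtration of $X$ is $(\F_u)$, and $\overline h:=h_1\vee h_2$.
\end{itemize}

\section{Preliminaries on the transition density}\label{s:prelim}

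A \emph{drift} is a Borel map $a:[0,2T]\times C^0([0,2T])\to\R$ such that $a_u(\omega)$ only depends on $u$ and $\omega_{|[0,u]}$. Put $\|a\|_{(0)}:=\sup|a|$. For $j\geqslant1$, let $\|a\|_{(j)}$ be the supremum over $(u,\omega)$ of the norms of the Fr\'echet derivatives of $a_u$ of orders $0,\dots,j$, with the value $\infty$ unless every $a_u$ is $C^j$.

The following assumptions hold throughout. The interval $I$ has positive length, and $\beta\in\mathbb N^*$ and $\varepsilon>0$ are fixed.
\begin{itemize}
\item The function $\sigma$ belongs to $C_b^\beta$, and $\inf\sigma>0$.
\item The function $b:\R\to\R$ belongs to $C_b^{\beta-1}$; for $\beta=1$ it only needs to be bounded and Borel. It is identified with the drift $(u,\omega)\mapsto b(\omega_u)$.
\item The kernel $K$ is bounded and symmetric, $\int K=1$, $\int|x|^\beta|K(x)|dx<\infty$, and $\int x^jK(x)dx=0$ for $1\leqslant j<\beta$.
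\end{itemize}
The unknown drift belongs to
\[
\mathcal A_\beta(b,\varepsilon):=\{a\ ;\ \|a-b\|_{(\beta-1)}\leqslant\varepsilon\}.
\]
For $\beta=1$, no regularity is imposed on the drift. By Girsanov's theorem, Equation (\ref{sde}) has a unique weak solution. Its law, and that of the sample, are denoted by $\PP_a$. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$, may depend on all the fixed quantities. They never depend on $N$, on the bandwidths, or on $a\in\mathcal A_\beta(b,\varepsilon)$.

\begin{lemma}\label{l:local}
For $0\leqslant u<u+\delta\leqslant2T$, the conditional law of $X_{u+\delta}$ given $\F_u$ has a density $\varpi$ such that
\[
\varpi(x)\leqslant\frac C{\sqrt\delta}
\quad\text{and}\quad
\left|\varpi(x)-\frac1{\sigma(X_u)\sqrt{2\pi\delta}}\right|\leqslant C\left(1+\frac{|x-X_u|}\delta\right).
\]
\end{lemma}

The proof uses the Duhamel representation of Makhlouf (2016); see also Taguchi and Tanaka (2020), Theorem 3.1. The next lemma shows that $s_a$ has one more derivative than the drift.

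\begin{lemma}\label{l:reg}
For every $a\in\mathcal A_\beta(b,\varepsilon)$, the densities $s_a$ and $f_a$ exist. Moreover:
\begin{enumerate}
\item $\|s_a\|_\infty+\|s_a\|_{H^\beta}+\|f_a\|_{H^1}\leqslant C$.
\item $\|f_a-f_b\|_\infty+\|s_a-s_b\|_1\leqslant C\|a-b\|_{(0)}$.
\item There is $m>0$, not depending on $a$, such that $f_a>m$ on $I$.
\end{enumerate}
\end{lemma}

From now on, the threshold in (\ref{nw}) is such a number $m$. Since $|Q_\hh^*(\xi)-1|\leqslant C(\overline h|\xi|)^\beta$, Lemma \ref{l:reg} gives
\begin{equation}\label{bias}
\|Q_\hh\star s_a-s_a\|^2\leqslant C\overline h^{2\beta}.
\end{equation}

\section{Non-adaptive risk bounds}\label{s:upper}

For a weight $w:\R\to\R_+$, consider
\[
\kappa_w(a):=\frac1{\pi L}\int_{\R^2}\frac{w(x)s_a(x,y)}{\sigma(x)\sigma(y)}dxdy.
\]
For $w=1$, this constant is denoted by $\kappa_s(a)$. For $w=\mathbf 1_I/f_a^2$, it is the constant $\kappa_p(a)$ of (\ref{main}). Both lie between $c$ and $C$. The following proposition gives the risk of the numerator up to a parametric remainder.

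\begin{proposition}\label{p:var}
Let $w:\R\to\R_+$ be bounded and of bounded variation. For every $a\in\mathcal A_\beta(b,\varepsilon)$, $N\geqslant1$ and $\hh\in(0,1]^2$,
\[
\left|\E_a(\|\widehat s_\hh-s_a\|_w^2)-\|Q_\hh\star s_a-s_a\|_w^2-\frac{2\kappa_w(a)}N\log\frac1{h_1\vee h_2}\right|\leqslant\frac CN.
\]
The constant $C$ depends on $w$ only through bounds on its supremum and total variation.
\end{proposition}

\begin{corollary}\label{c:upper}
Take $h_1=h_2=N^{-1/(2\beta)}$ and $\ell=N^{-1/2}$. Uniformly in $a\in\mathcal A_\beta(b,\varepsilon)$,
\begin{align*}
\E_a(\|\widehat s_\hh-s_a\|^2)&=\kappa_s(a)\frac{\log N}{\beta N}+O\left(\frac1N\right),\\
\E_a(\|\widehat p_{\hh,\ell}-p_a\|_{I\times\R}^2)&\leqslant(1+o(1))\kappa_p(a)\frac{\log N}{\beta N}.
\end{align*}
\end{corollary}

\begin{remark}\leavevmode
\begin{enumerate}
\item For bounded kernels, Corollary \ref{c:upper} applies under the conditions used by Marie and Sacko (2025), Remark 4.(1), to obtain $N^{-\beta/(\beta+1)}$. Their variance bound also allows drifts of linear growth, which are not covered here.
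\item For $\beta=1$, the bandwidth is $N^{-1/2}$. This is the smallest overfitting bandwidth allowed in their paper, and the bound $\|K\|^4/(Nh_1h_2)$ does not tend to zero there.
\item The logarithm is present in the risk of $\widehat s_\hh$ even at the Markovian drift $b$. Take $\beta=2$ and the Gaussian kernel. Since $s_b^*$ is continuous and equals $1$ at the origin, the squared bias at $b$ is at least $c\overline h^4$. So, by Proposition \ref{p:var} and (\ref{bias}),
\[
\inf_{\hh\in(0,1]^2}\E_b(\|\widehat s_\hh-s_b\|^2)=\kappa_s(b)\frac{\log N}{2N}+O\left(\frac1N\right).
\]
\end{enumerate}
\end{remark}

\section{Minimax lower bounds}\label{s:lower}

For a set $\mathcal A$ of drifts, consider the normalized minimax risks
\begin{align*}
\mathcal R_N^s(\mathcal A)&:=\frac N{\log N}\inf_{\widetilde s}\sup_{a\in\mathcal A}\frac{\E_a(\|\widetilde s-s_a\|^2)}{\kappa_s(a)},\\
\mathcal R_N^p(\mathcal A)&:=\frac N{\log N}\inf_{\widetilde p}\sup_{a\in\mathcal A}\frac{\E_a(\|\widetilde p-p_a\|_{I\times\R}^2)}{\kappa_p(a)}.
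\end{align*}
The estimators may use the whole paths on $[0,2T]$, and may depend on $\sigma$ and $\mathcal A$. In the two theorems below, $\mathcal R_N$ stands for either risk.

\begin{theorem}\label{t:sharp}
Under the assumptions of Section \ref{s:prelim},
\[
\lim_{N\to\infty}\mathcal R_N(\mathcal A_\beta(b,\varepsilon))=\frac1\beta,
\]
and the estimators of Corollary \ref{c:upper} attain this limit. Moreover, for every $\gamma\in[0,1/2)$,
\begin{equation}\label{shrink}
\liminf_{N\to\infty}\mathcal R_N(\mathcal A_\beta(b,\varepsilon N^{-\gamma}))\geqslant\frac{1-2\gamma}\beta.
\end{equation}
\end{theorem}

By (\ref{shrink}), a path-dependent perturbation of size $N^{-\gamma}$ of a \emph{known} diffusion forces the logarithm as soon as $\gamma<1/2$. The least favorable drifts in the proof are distributed delays, which read the path just after time $u-t$.

Now, consider two much smaller classes.
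\begin{itemize}
\item $\mathcal D_\beta(b,\varepsilon)$ consists of the drifts in $\mathcal A_\beta(b,\varepsilon)$ of the form
\[
a_u(\omega)=b(\omega_u)+A(\omega_{(u-t)^+},\omega_u),
\]
where $A\in C^\beta(\R^2)$ has compact support.
\item For $\tau>0$, $\mathcal M_\tau(b,\varepsilon)$ consists of the drifts in $\mathcal A_1(b,\varepsilon)$ such that $a_u(\omega)$ only depends on $u$ and on the restriction of $\omega$ to $[(u-\tau)^+,u]$. These drifts are only required to be measurable.
\end{itemize}

\begin{theorem}\label{t:small}
Under the assumptions of Section \ref{s:prelim}, let $\mathcal A$ be either $\mathcal D_\beta(b,\varepsilon)$, or $\mathcal M_\tau(b,\varepsilon)$ for a fixed $\tau>0$. Then,
\[
0<\liminf_{N\to\infty}\mathcal R_N(\mathcal A)\leqslant\limsup_{N\to\infty}\mathcal R_N(\mathcal A)\leqslant1.
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item When $\tau<t$, the drift at time $u$ cannot read $X_{u-t}$. In the proof, information about $X_{u-t}$ is passed along a chain of short time windows, in a code unknown to the statistician. The code is a random table indexed by a very fine partition, a device borrowed from Ritov and Bickel (1990) and Robins and Ritov (1997).
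\item Theorem \ref{t:small} identifies the rate but not the constant. Neither theorem says that the logarithm is necessary for all estimators when the drift is known to be exactly Markovian.
\end{enumerate}
\end{remark}

\section{PCO bandwidths selection}\label{s:pco}

The bandwidth $\hh$ of Corollary \ref{c:upper} depends on $\beta$. Marie and Sacko (2025) select it by the PCO method of Lacour et al. (2017). Let $\mathcal H_N\subset(0,1]$ be a finite set with smallest element $h_0$, and put $\hh_0:=(h_0,h_0)$. Their rules are
\begin{align*}
\widehat\hh&\in\arg\min_{\hh\in\mathcal H_N^2}\left\{\|\widehat s_\hh-\widehat s_{\hh_0}\|^2+\frac2{N^2}\sum_{i=1}^N\langle Q_\hh\star\mu^i,Q_{\hh_0}\star\mu^i\rangle\right\},\\
\widehat\ell&\in\arg\min_{\ell\in\mathcal H_N}\left\{\|\widehat f_\ell-\widehat f_{h_0}\|^2+\frac2{N^2}\sum_{i=1}^N\langle K_\ell\star\mu_1^i,K_{h_0}\star\mu_1^i\rangle\right\}.
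\end{align*}
The remainder $\log(N)^6/N$ in their Corollary 2 is larger than the minimax risk, so a finer bound is needed.

\begin{proposition}\label{p:pco}
For every $a\in\mathcal A_\beta(b,\varepsilon)$ and every finite $\mathcal H_N\subset(0,1]$,
\[
\E_a\left[\left(\|\widehat s_{\widehat\hh}-s_a\|-\min_{\hh\in\mathcal H_N^2}\|\widehat s_\hh-s_a\|\right)^2\right]
\leqslant C\left(h_0^{2\beta}+\frac{1+\log|\mathcal H_N|}N\right).
\]
\end{proposition}

\begin{corollary}\label{c:pco}
Take $\mathcal H_N=\{2^jN^{-1/2}\ ;\ j\geqslant0\}\cap(0,1]$. Uniformly in $a\in\mathcal A_\beta(b,\varepsilon)$,
\[
\E_a(\|\widehat s_{\widehat\hh}-s_a\|^2)\leqslant(1+o(1))\kappa_s(a)\frac{\log N}{\beta N}
\quad\text{and}\quad
\E_a(\|\widehat p_{\widehat\hh,\widehat\ell}-p_a\|_{I\times\R}^2)\leqslant C\frac{\log N}N.
\]
\end{corollary}

So the PCO numerator attains the exact minimax constant, simultaneously for all $\beta$ for which the assumptions of Section \ref{s:prelim} hold. For the ratio we only prove the optimal rate, since the criterion does not involve the weight $\mathbf 1_I/f_a^2$.

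\appendix
\section{Proofs}\label{s:proofs}

\subsection{Reduction to the Brownian motion}

Consider $\Lambda(x):=\int_{x_0}^xdz/\sigma(z)$, $Y:=\Lambda(X)$ and $Z_v:=(Y_v,Y_{v+t})$. By It\^o's formula,
\[
dY_u=\alpha_u^adu+dW_u^a
\quad\text{with}\quad
\alpha_u^a:=\frac{a_u(X)}{\sigma(X_u)}-\frac{\sigma'(X_u)}2,
\]
where $W^a$ is a $\PP_a$-Brownian motion. We regard $\alpha^a$ as a functional of $Y$. Let $\PP_\star$ be the law under which $Y$ is a standard Brownian motion. Then,
\[
D_a:=\frac{d\PP_a}{d\PP_\star}=\exp\left(\int_0^{2T}\alpha_u^adY_u-\frac12\int_0^{2T}(\alpha_u^a)^2du\right).
\]
Since $\alpha^a$ is bounded, $\E_\star(D_a^q)\leqslant C_q$ for every $q\in\R$. In particular, uniformly bounded variables which tend to $0$ in $\PP_\star$-probability also tend to $0$ in $\LL^2(\PP_a)$, uniformly in $a$. The inequality $|e^x-e^y|\leqslant|x-y|(e^x+e^y)$ and the Burkholder-Davis-Gundy inequality give
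\begin{equation}\label{lip}
\|D_a-D_b\|_{\LL^2(\PP_\star)}\leqslant C\|a-b\|_{(0)}.
\end{equation}

We also need an $H^{-1}$ bound in the spirit of Kipnis and Varadhan (1986). Let $\mathfrak g_\delta$ be the $\mathcal N(0,\delta)$ density, and let $J=[v_0,v_0+\delta]\subset[t_0,T]$ with $\delta\leqslant t/2$. Under $\PP_\star$, the process $B_r:=Z_{v_0+r}-Z_{v_0}$, $r\leqslant\delta$, is a planar Brownian motion. Given $B$, the density of $Z_{v_0}$ is $\mathfrak g_{v_0}(z_1)\mathfrak g_{t-\delta}(z_2-z_1-B_\delta^1)\leqslant C$. Thus, by Plancherel's formula, for $g\in\LL^2(\R^2)$,
\begin{align}
\E_\star\left[\left(\int_Jg(Z_v)dv\right)^2\right]
&\leqslant C\int_{\R^2}\E_\star\left[\left(\int_0^\delta g(z+B_r)dr\right)^2\right]dz\nonumber\\
&\leqslant C\int_{\R^2}|g^*(\xi)|^2\int_{[0,\delta]^2}e^{-|r-r'||\xi|^2/2}drdr'd\xi
\leqslant C\|g\|_{H^{-1}}^2.\label{keyY}
\end{align}
The operator $\mathcal T\varphi(x,y):=\varphi(\Lambda(x),\Lambda(y))/(\sigma(x)\sigma(y))$ is bounded on $H^j$ for $0\leqslant j\leqslant\beta$. Its adjoint is the composition with $(\Lambda^{-1},\Lambda^{-1})$, which is therefore bounded on $H^{-1}$. By cutting $[t_0,T]$ into intervals such as $J$, and by the same argument in dimension one,
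\begin{equation}\label{keyX}
\E_\star(\mu(g)^2)\leqslant C\|g\|_{H^{-1}(\R^2)}^2
\quad\text{and}\quad
\E_\star(\mu_1(g)^2)\leqslant C\|g\|_{H^{-1}(\R)}^2.
\end{equation}

\subsection{Proof of Lemma \ref{l:local}}

By Girsanov's theorem and the conditional Cauchy-Schwarz inequality, $\E_a(|\psi(Y_{u+r})|\,|\F_u)\leqslant Cr^{-1/4}\|\psi\|$ for every $\psi\in\LL^2(\R)$. For $\varphi\in C_c^\infty(\R)$, It\^o's formula gives
\[
\E_a(\varphi(Y_{u+\delta})|\F_u)-(\mathfrak g_\delta\star\varphi)(Y_u)
=\int_0^\delta\E_a(\alpha_{u+r}^a(\mathfrak g_{\delta-r}'\star\varphi)(Y_{u+r})|\F_u)dr.
\]
Since $\|\mathfrak g_{\delta-r}'\star\varphi\|\leqslant C(\delta-r)^{-3/4}\|\varphi\|_1$, the right-hand side is bounded in absolute value by
\[
C\|\varphi\|_1\int_0^\delta r^{-1/4}(\delta-r)^{-3/4}dr\leqslant C\|\varphi\|_1.
\]
So $Y_{u+\delta}$ has the conditional density $\mathfrak g_\delta(\cdot-Y_u)+O(1)$, and
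\[
\varpi(x)=\frac{\mathfrak g_\delta(\Lambda(x)-\Lambda(X_u))+O(1)}{\sigma(x)}.
\]
Both bounds follow, because $\|\mathfrak g_\delta'\|_\infty\leqslant C/\delta$, and $\Lambda$ and $1/\sigma$ are Lipschitz.\qed

\subsection{Proof of Lemma \ref{l:reg}}

Lemma \ref{l:local}, applied on $[0,v]$ and $[v,v+t]$, shows that $s_a$ and $f_a$ exist and are bounded by $C$. Since $\langle f_a,g\rangle=\E_\star(D_a\mu_1(g))$, Inequalities (\ref{lip}) and (\ref{keyX}) give
\[
\|f_a\|_{H^1}\leqslant C
\quad\text{and}\quad
\|f_a-f_b\|_{H^1}\leqslant C\|a-b\|_{(0)}.
\]
Together with $\|s_a-s_b\|_1\leqslant\E_\star|D_a-D_b|$, this proves (2).

Now let $J$ be as in (\ref{keyY}). Choose $\varphi_1,\varphi_2\in C^1([0,2T])$, vanishing at $0$, such that $(\varphi_1,\varphi_2)$ equals $(1,0)$ on $J$ and $(0,1)$ on $J+t$. For $z\in\R^2$, put $\varphi_z:=z_1\varphi_1+z_2\varphi_2$. Under $\PP_a$, the process $Y+\varphi_z$ has the drift
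\[
\omega\longmapsto\alpha_u^a(\omega-\varphi_z)+\varphi_z'(u).
\]
Let $D^z$ be the corresponding Girsanov density. This drift is $C^{\beta-1}$ in $z$, with derivatives bounded by $C$ for $|z|\leqslant1$. By dominated convergence and the Burkholder-Davis-Gundy inequality, $z\mapsto\log D^z$ is $C^{\beta-1}$ in every $\LL^q(\PP_\star)$, $q<\infty$. By H\"older's inequality, $z\mapsto D^z$ is then $C^{\beta-1}$ in $\LL^2(\PP_\star)$, with derivatives at $0$ bounded by $C$. (For $\beta=1$, only $z=0$ is used.) For $g\in C_c^\infty(\R^2)$,
\[
\E_a\left(\int_Jg(Z_v+z)dv\right)=\E_\star\left(D^z\int_Jg(Z_v)dv\right).
\]
Differentiate at $z=0$, apply (\ref{keyY}), and sum over the intervals $J$ of a partition of $[t_0,T]$. The density $q_a$ of $Z_S$ satisfies $|\langle q_a,\partial^jg\rangle|\leqslant C\|g\|_{H^{-1}}$ for $|j|\leqslant\beta-1$. Hence $\|q_a\|_{H^\beta}\leqslant C$, and (1) follows from $s_a=\mathcal Tq_a$.

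Finally, for an interval $E\subset I$, put $V:=\mu_1(E)/|E|$. The Gaussian law of $Y$ under $\PP_\star$ gives $\E_\star(V)\geqslant c$ and $\E_\star(V^2)\leqslant C$. By H\"older's inequality,
\[
\E_\star(V)\leqslant\E_a(V)^{1/2}\E_\star(V^2)^{1/4}\E_\star(D_a^{-2})^{1/4}.
\]
So the mean of $f_a$ on $E$ is at least $c$. Since $f_a$ is continuous, this proves (3).\qed

\subsection{Proof of Proposition \ref{p:var}}

The integrated variance is
\[
\frac1N\left(\E_a(\|Q_\hh\star\mu\|_w^2)-\|Q_\hh\star s_a\|_w^2\right),
\]
and $\|Q_\hh\star s_a\|_w\leqslant C$. Moreover,
\begin{equation}\label{double}
\E_a(\|Q_\hh\star\mu\|_w^2)=\frac2{L^2}\int_{t_0}^T\int_0^{T-u}\E_a(A_{u,\delta}B_{u,\delta})d\delta du,
\end{equation}
where
\begin{align*}
A_{u,\delta}&:=\int w(x)K_{h_1}(X_u-x)K_{h_1}(X_{u+\delta}-x)dx,\\
B_{u,\delta}&:=\int K_{h_2}(X_{u+t}-y)K_{h_2}(X_{u+t+\delta}-y)dy.
\end{align*}
We must show that (\ref{double}) equals $2\kappa_w(a)\log(1/\overline h)+O(1)$. Note that $|A_{u,\delta}|\leqslant C/h_1$ and $|B_{u,\delta}|\leqslant C/h_2$. As functions of $X_{u+\delta}$ and $X_{u+t+\delta}$ respectively, both have $\LL^1$-norm at most $C$. Put $\varsigma_u:=1/\sigma(X_u)$. By Lemma \ref{l:local},
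\begin{gather}
\E_a(|A_{u,\delta}|\,|\F_u)+\E_a(|B_{u,\delta}|\,|\F_{u+t})\leqslant C\delta^{-1/2},\label{AB}\\
\E_a(A_{u,\delta}|\F_u)=\frac{(K_{h_1}\star w)(X_u)\varsigma_u}{\sqrt{2\pi\delta}}+O(1+\overline h/\delta),\label{condA}\\
\E_a(B_{u,\delta}|\F_{u+t})=\frac{\varsigma_{u+t}}{\sqrt{2\pi\delta}}+O(1+\overline h/\delta).\label{condB}
\end{gather}

{\bf Step 1.} If $\delta>t$, then $\E_a(|B_{u,\delta}|\,|\F_{u+\delta})\leqslant Ct^{-1/2}$ by Lemma \ref{l:local}. So this range contributes $O(1)$ to (\ref{double}). By (\ref{AB}), $\E_a|A_{u,\delta}B_{u,\delta}|\leqslant C/(\overline h\sqrt\delta)$, so the range $\delta\leqslant\overline h^2$ also contributes $O(1)$.

In the remaining range $E_u:=(\overline h^2,t\wedge(T-u)]$, the variable $A_{u,\delta}$ is $\F_{u+t}$-measurable, and
\begin{equation}\label{err}
\int_{E_u}\delta^{-1/2}(1+\overline h/\delta)d\delta\leqslant C.
\end{equation}
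Put $\delta_j:=2^{-j}t$. By (\ref{AB}) and (\ref{condB}), the quantity (\ref{double}) equals
\[
\frac2{L^2}\sum_{j\geqslant0}\int_{t_0}^T\E_a(\varsigma_{u+t}G_{u,j})du+O(1),
\quad
G_{u,j}:=\int_{E_u\cap(\delta_j/2,\delta_j]}\frac{A_{u,\delta}}{\sqrt{2\pi\delta}}d\delta.
\]

{\bf Step 2.} We show that $G_{u,j}$ can be replaced by $\E_a(G_{u,j}|\F_u)$. For $\delta<\delta'$, Lemma \ref{l:local} gives $\E_a|A_{u,\delta}A_{u,\delta'}|\leqslant C\delta^{-1/2}(\delta'-\delta)^{-1/2}$. Hence $\E_a(G_{u,j}^2)\leqslant C$. Consider the orthogonal projection
\[
\Delta_{u,\delta}:=\E_a(\cdot|\F_{u+\delta})-\E_a(\cdot|\F_u).
\]
Since $G_{u,j}$ is $\F_{u+\delta_j}$-measurable,
\[
|\E_a[\varsigma_{u+t}(G_{u,j}-\E_a(G_{u,j}|\F_u))]|\leqslant C\|\Delta_{u,\delta_j}\varsigma_{u+t}\|_{\LL^2(\PP_a)}.
\]
For a fixed variable $V$, the map $u\mapsto\E_a[\E_a(V|\F_u)^2]$ is nondecreasing, which gives
\[
\int_{t_0}^T\E_a[(\Delta_{u,\delta}V)^2]du\leqslant\delta\E_a(V^2).
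\]
Cut $[t_0,T]$ into $n=\lceil\delta^{-1/2}\rceil$ equal intervals, and freeze $\varsigma_{u+t}$ on each of them. Since $\E_a[(\varsigma_u-\varsigma_{u'})^2]\leqslant C|u-u'|$,
\[
\int_{t_0}^T\E_a[(\Delta_{u,\delta}\varsigma_{u+t})^2]du\leqslant C(n^{-1}+n\delta)\leqslant C\sqrt\delta.
\]
The replacement therefore costs at most $C\sum_j\delta_j^{1/4}\leqslant C$.

{\bf Step 3.} By (\ref{condA}) and (\ref{err}), the quantity (\ref{double}) equals
\[
\frac1{\pi L^2}\int_{t_0}^T\E_a[(K_{h_1}\star w)(X_u)\varsigma_u\varsigma_{u+t}]\log^+\left(\frac{t\wedge(T-u)}{\overline h^2}\right)du+O(1).
\]
The logarithm differs from $2\log(1/\overline h)$ by at most $|\log(t\wedge(T-u))|$, which is integrable. The density of $X_u$ is bounded and $\|K_{h_1}\star w-w\|_1\leqslant Ch_1$. So replacing $K_{h_1}\star w$ by $w$ costs at most $C\overline h\log(1/\overline h)\leqslant C$. What remains is $2\kappa_w(a)\log(1/\overline h)$.\qed

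\subsection{Proof of Corollary \ref{c:upper}}

The first statement follows from Proposition \ref{p:var} and (\ref{bias}). For the denominator, Lemma \ref{l:local} gives $\E_a(\mathfrak g_\delta(X_v-X_u))\leqslant C|v-u|^{-1/2}$ for all $\delta>0$. Integrate in $(u,v)$ and let $\delta\to0$. This yields $\E_a(\|\mu_1^*\|^2)\leqslant C$, and then
\begin{equation}\label{den}
\E_a\left(\sup_{\ell\leqslant1}\|K_\ell\star\mu_1\|^2\right)\leqslant C
\quad\text{and}\quad
\E_a(\|\widehat f_\ell-f_a\|^2)\leqslant C\left(\ell^2+\frac1N\right).
\end{equation}
By conditioning successively at six ordered times, Lemma \ref{l:local} also gives $\E_a[(K_\ell\star\mu_1)(x)^6]\leqslant C$. So the sixth central moment of $\widehat f_\ell(x)$ is $O(N^{-3})$. Its bias is $O(\sqrt\ell)$ uniformly in $x$, because $f_a\in H^1$. Hence, for fixed $\zeta\in(0,1/2)$ and $\ell=N^{-1/2}$, the event
\[
\Omega_x:=\{|\widehat f_\ell(x)-f_a(x)|>\zeta m\}
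\]
has probability $O(N^{-3})$, uniformly in $x$.

If $\widehat f_\ell>m/2$, then $\widehat p_{\hh,\ell}-p_a=(\widehat s_\hh-s_a+p_a(f_a-\widehat f_\ell))/\widehat f_\ell$. Otherwise, $|\widehat f_\ell-f_a|\geqslant m/2$ on $I$. Therefore, on $I\times\R$,
\begin{equation}\label{ratio}
|\widehat p_{\hh,\ell}-p_a|\leqslant\frac{|\widehat s_\hh-s_a|}{(1-\zeta)f_a}+\frac2m|\widehat s_\hh-s_a|\mathbf 1_{\Omega_x}+\frac2mp_a|\widehat f_\ell-f_a|.
\end{equation}
For $x\in I$, we have $\int(\widehat s_\hh-s_a)(x,y)^2dy\leqslant Ch_1^{-2}h_2^{-1}\leqslant CN^{3/2}$ and $\int p_a(x,y)^2dy\leqslant C$. So the last two terms in (\ref{ratio}) have mean squared norm $O(1/N)$. Apply Proposition \ref{p:var} to the first term with $w=\mathbf 1_I/f_a^2$, whose variation is bounded by Lemma \ref{l:reg}. The result follows from Minkowski's inequality, by letting $N\to\infty$ and then $\zeta\to0$.\qed

\subsection{Proof of Theorem \ref{t:sharp}}

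By Corollary \ref{c:upper}, it suffices to prove (\ref{shrink}). The idea is that each high-frequency Fourier coefficient of $\mu$ is asymptotically the score of a bounded perturbation of the drift.

Let $\chi\in C_c^\infty(\R^2)$ be real. Constants may now depend on $\chi$. For $k\in\R^2$ with $k_2>0$, put
\[
e_k(z):=e^{\ii k\cdot z},\quad
\lambda=\lambda_k:=\frac{k_2^2}2,\quad
\rho_k:=\frac{k_2^2}{|k|^2},\quad
\Phi_k:=\frac1L\int_{t_0}^T(\chi e_k)(Z_v)dv,
\]
and
\begin{align*}
\phi_{k,u}=\phi_{k,u}[\chi]&:=\int_{t_0}^T\lambda e^{-\lambda(v+t-u)}\mathbf 1_{v+t/2\leqslant u\leqslant v+t}(\chi e_k)(Y_v,Y_u)dv,\\
V_{k,v}&:=\int_0^{t/2}\lambda e^{-\lambda\delta}e^{\ii k_1(Y_{v+\delta}-Y_v)}d\delta.
\end{align*}
The process $\phi_k$ is adapted and bounded by $\|\chi\|_\infty$, and $|V_{k,v}|\leqslant1$.

\begin{lemma}\label{l:hf}
The following statements hold as $k_2\to\infty$, uniformly in $k_1$.
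\begin{enumerate}
\item For every path, $\phi_{k,u}-\mathbf 1_{[t_0,T]}(u-t)(\chi e_k)(Z_{u-t})V_{k,u-t}\to0$ for almost every $u$.
\item Let $\xi_{k,v}$ be $e_k(Z_v)V_{k,v}$, $V_{k,v}-\rho_k$ or $|V_{k,v}|^2-\rho_k$. For every bounded measurable process $H$, adapted or not, $\int_{t_0}^TH_v\xi_{k,v}dv\to0$ in $\PP_\star$-probability.
\item Uniformly in $a\in\mathcal A_1(b,\varepsilon)$,
\[
\Phi_k=\frac{2\ii}{Lk_2}\left(\int_0^{2T}\phi_{k,u}dW_u^a+\mathcal E_{k,a}\right)
\quad\text{with}\quad
\|\mathcal E_{k,a}\|_{\LL^2(\PP_a)}\leqslant C\|a-b\|_{(0)}+o(1).
\]
\end{enumerate}
\end{lemma}

This lemma is proved in Section \ref{s:hf}.

\subsubsection{Steps of the proof of Theorem \ref{t:sharp}}\label{s:steps}

Fix $\zeta\in(0,1-2\gamma)$. Step 1 reduces both problems to Fourier coefficients, Step 2 recalls the van Trees inequality, Step 3 builds the drifts, and Step 4 concludes.

{\bf Step 1.} Suppose that $f_a\leqslant\overline f$ on $I$ for all the drifts under consideration, where $\overline f$ is a fixed continuous function. Let $\check f(x)$ be the projection of $\widehat f_{N^{-1/2}}(x)$ onto $[0,\overline f(x)]$. Given an estimator $\widetilde p$, put $\widetilde s:=\widetilde p\check f$ and $w:=\mathbf 1_I/\overline f^2$. Since $\widetilde s-s_a=(\widetilde p-p_a)\check f+p_a(\check f-f_a)$, Inequality (\ref{den}) gives
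\begin{equation}\label{reduce}
\E_a(\|\widetilde s-s_a\|_w^2)^{1/2}\leqslant\E_a(\|\widetilde p-p_a\|_{I\times\R}^2)^{1/2}+CN^{-1/2}.
\end{equation}
The drifts built below converge uniformly to $b$. So, by Lemma \ref{l:reg}.(2), we may take $\overline f=(1+\zeta)f_b$, and replace $\kappa_s(a)$ and $\kappa_p(a)$ by their values at $b$. It remains to bound from below the $\|.\|_w$-risk for $s_a$, with $w=1$ or $w=\mathbf 1_I/\overline f^2$.

Define $\overline w$ by $\overline w(\Lambda(x),\Lambda(y)):=w(x)/(\sigma(x)\sigma(y))$. For $\widetilde q:=\mathcal T^{-1}\widetilde s$,
\[
\|\widetilde s-s_a\|_w^2=\int(\widetilde q-q_a)^2\overline w
\quad\text{and}\quad
\int\overline wq_b=\pi L\kappa_w(b).
\]
Choose $R>0$ and a nonnegative $\chi\in C_c^\infty((-R,R)^2)$ such that
\[
\chi^2\leqslant\overline w
\quad\text{and}\quad
c_\chi:=\int\chi^2q_b\geqslant(1-\zeta)\pi L\kappa_w(b).
\]
For $M$ equal to a positive power of $N$, consider
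\[
\mathbb K:=\{k\in(\pi/R)\mathbb Z^2\ ;\ \log N\leqslant|k|\leqslant M,\ k_2\geqslant\zeta|k|\}.
\]
On this set, $\rho_k\geqslant\zeta^2$ and $k_2\geqslant\zeta\log N$. By comparison with an integral in polar coordinates,
\begin{equation}\label{lattice}
\sum_{k\in\mathbb K}\frac1{|k|^2}\sim\frac{2R^2}{\pi^2}\arccos(\zeta)\log M.
\end{equation}
Let $\widetilde\Phi_k$ be the projection of $\int\widetilde q\chi e_k$ onto the disc of radius $\|\chi\|_\infty$, with $\widetilde\Phi_k:=0$ if $\chi\widetilde q\notin\LL^2$. The sets $\mathbb K$ and $-\mathbb K$ are disjoint, and $\chi(\widetilde q-q_a)$ is real. So Parseval's formula on $(-R,R)^2$ gives
\begin{equation}\label{parseval}
\|\widetilde s-s_a\|_w^2\geqslant\frac1{2R^2}\sum_{k\in\mathbb K}|\widetilde\Phi_k-\E_a(\Phi_k)|^2.
\end{equation}

{\bf Step 2.} Let $\Pi$ be the law on $\mathbb C^{\mathbb K}$ under which the real and imaginary parts of the coordinates $\theta_k$ are independent, with density $r^{-1}\cos^2(\pi x/(2r))$ on $[-r,r]$. Let $\PP^\theta$ be laws for one path, with positive densities $D^\theta$ which are $C^1$ in $\theta$. Assume that $D^\theta$ and its gradient have an integrable majorant on the support of $\Pi$, and put
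\[
\Sigma_k:=(\partial_{\re\theta_k}+\ii\partial_{\im\theta_k})\log D^\theta.
\]
The multivariate van Trees inequality (Gill and Levit (1995)), applied to $\theta_k\in\R^2$, states that every bounded estimator based on $N$ paths satisfies
\begin{equation}\label{vt}
\int\E^\theta(|\widetilde\Phi_k-\E^\theta(\Phi_k)|^2)d\Pi\geqslant
\frac{\left(\int\re\E^\theta(\Phi_k\overline{\Sigma_k})d\Pi\right)^2}{N\int\E^\theta(|\Sigma_k|^2)d\Pi+2\pi^2/r^2}.
\end{equation}
Here $\re\E^\theta(\Phi_k\overline{\Sigma_k})$ is the divergence of $\theta_k\mapsto\E^\theta(\Phi_k)$. Below, $D^\theta$ is either affine in $\theta$, or the Girsanov density of a bounded drift which is affine in $\theta$. The assumptions hold in both cases.

{\bf Step 3.} Take $r:=\log(N)/\sqrt N$ and $M:=N^{(1-2\gamma-\zeta)/(2\beta)}$, and consider
\[
\eta_u^\theta:=\sum_{k\in\mathbb K}\re(\ii\overline{\theta_k}\phi_{k,u}),
\quad
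a_u^\theta(X):=b(X_u)+\sigma(X_u)\eta_u^\theta,
\quad
\PP^\theta:=\PP_{a^\theta}.
\]
With the trigonometric polynomials $F_\delta:=\sum_k\lambda_ke^{-\lambda_k\delta}\re(\ii\overline{\theta_k}e_k)$,
\[
\eta_u^\theta=\int_0^{t/2}\mathbf 1_{[t_0,T]}(u-t+\delta)(\chi F_\delta)(Y_{u-t+\delta},Y_u)d\delta.
\]
By the chain rule, and by the Bernstein and Nikolskii inequalities for trigonometric polynomials of degree $O(M)$, for every $q\geqslant2$,
\[
\|a^\theta-b\|_{(\beta-1)}\leqslant C_qM^{\beta-1+2/q}\int_0^{t/2}\|F_\delta\|_{\LL^q((-R,R)^2)}d\delta.
\]
Under $\Pi$, $F_\delta(z)$ is a sum of $O(M^2)$ independent symmetric variables, each bounded by $2r(M^2\wedge\delta^{-1})$. Khintchine's and Minkowski's inequalities then give
\[
\left(\int\|a^\theta-b\|_{(\beta-1)}^qd\Pi\right)^{1/q}\leqslant C_qrM^{\beta+2/q}\log M.
\]
Since $rM^\beta=N^{-\gamma-\zeta/2}\log N$, Markov's inequality with $q$ large shows that
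\[
\Theta:=\{\theta\ ;\ \|a^\theta-b\|_{(\beta-1)}\leqslant N^{-\gamma-\zeta/4}\}
\quad\text{satisfies}\quad
\Pi(\Theta^c)=O(N^{-3}).
\]
For $N$ large and $\theta\in\Theta$, the drift $a^\theta$ belongs to $\mathcal A_\beta(b,\varepsilon N^{-\gamma})$.

{\bf Step 4.} By Girsanov's formula, $\Sigma_k=\ii\int_0^{2T}\phi_{k,u}dW_u^{a^\theta}$. Uniformly in $\theta\in\Theta$ and $k\in\mathbb K$, It\^o's isometry, Lemma \ref{l:hf}.(1,2) and (\ref{lip}) give
\[
\E^\theta(|\Sigma_k|^2)=\E^\theta\left(\int_{t_0}^T\chi(Z_v)^2|V_{k,v}|^2dv\right)+o(1)=\rho_kLc_\chi+o(1).
\]
Then, by Lemma \ref{l:hf}.(3),
\[
\re\E^\theta(\Phi_k\overline{\Sigma_k})=\frac2{Lk_2}(\rho_kLc_\chi+o(1)).
\]
For every $\theta$, the quantities $|\Phi_k|$, $|\widetilde\Phi_k|$ and $\E^\theta(|\Sigma_k|^2)$ are bounded by $C$. So $\Theta^c$ contributes $O(N^{-3})$ to each integral in (\ref{vt}), which is negligible because $|k|\leqslant\sqrt N$. Since $r^{-2}=o(N)$,
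\[
\int_\Theta\E^\theta(|\widetilde\Phi_k-\E^\theta(\Phi_k)|^2)d\Pi\geqslant(1+o(1))\frac{4c_\chi}{NL|k|^2},
\]
uniformly in $k\in\mathbb K$ and in the estimator. By (\ref{lattice}) and (\ref{parseval}),
\begin{multline*}
\inf_{\widetilde s}\sup_{\theta\in\Theta}\E^\theta(\|\widetilde s-s_{a^\theta}\|_w^2)\\
\geqslant(1+o(1))(1-\zeta)\kappa_w(b)\cdot\frac{2\arccos\zeta}\pi\cdot\frac{1-2\gamma-\zeta}\beta\cdot\frac{\log N}N.
\end{multline*}
Here $\kappa_w(b)$ is $\kappa_s(b)$ or $(1+\zeta)^{-2}\kappa_p(b)$. Inequality (\ref{shrink}) follows from (\ref{reduce}) by letting $\zeta\to0$.\qed

\subsubsection{Proof of Lemma \ref{l:hf}}\label{s:hf}

(1) For $v=u-t$,
\[
\phi_{k,u}=\int_0^{t/2}\lambda e^{-\lambda\delta}\mathbf 1_{[t_0,T]}(v+\delta)\chi(Y_{v+\delta},Y_{v+t})e_k(Y_{v+\delta},Y_{v+t})d\delta.
\]
The measure $\lambda e^{-\lambda\delta}d\delta$ concentrates at $0$. If $v\notin\{t_0,T\}$, the product of the indicator and $\chi$ is continuous at $\delta=0$, so it can be replaced by its value there.

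(2) It suffices to show that $\E_\star(\xi_{k,v}\overline{\xi_{k,v'}})\to0$ for $v<v'$. Indeed, by dominated convergence, the integral of $\xi_k$ over any interval then tends to $0$ in $\LL^2(\PP_\star)$. This proves the claim when $H$ is the indicator of the product of an event and an interval. Such processes span a dense subspace of $\LL^1(\PP_\star\otimes dv)$, and $|\xi_k|\leqslant2$.

For $\xi_{k,v}=e_k(Z_v)V_{k,v}$, put $u:=(v+t)\vee(v'+t/2)<v'+t$. Every factor of $\xi_{k,v}\overline{\xi_{k,v'}}$ other than $e^{-\ii k_2Y_{v'+t}}$ is $\F_u$-measurable. So the expectation has modulus at most $e^{-\lambda(v'+t-u)}$.

In the other two cases, $\xi_{k,v}$ is within $2e^{-\lambda(v'-v)}$ of a bounded $\F_{v'}$-measurable variable, and $\xi_{k,v'}$ is independent of $\F_{v'}$. It remains to check that $\E_\star(\xi_{k,v'})\to0$. Up to $O(e^{-\lambda t/2})$,
\begin{align*}
\E_\star(V_{k,v'})&=\int_0^\infty\lambda e^{-(\lambda+k_1^2/2)\delta}d\delta=\rho_k,\\
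\E_\star(|V_{k,v'}|^2)&=2\lambda^2\int_0^\infty e^{-2\lambda\delta}d\delta\int_0^\infty e^{-(\lambda+k_1^2/2)\delta'}d\delta'=\rho_k.
\end{align*}

(3) For fixed $v$, apply It\^o's formula to $u\mapsto e^{-\lambda(v+t-u)}(\chi e_k)(Y_v,Y_u)$ on $[v+t/2,v+t]$, and note that
\[
(\lambda+\tfrac12\partial_2^2)(\chi e_k)=(\ii k_2\partial_2\chi+\tfrac12\partial_2^2\chi)e_k.
\]
Multiply by $\lambda$ and integrate over $v\in[t_0,T]$. By the stochastic Fubini theorem,
\begin{align*}
\lambda L\Phi_k={}&\int_0^{2T}(\ii k_2\phi_{k,u}[\chi]+\phi_{k,u}[\partial_2\chi])dY_u\\
&+\int_0^{2T}(\ii k_2\phi_{k,u}[\partial_2\chi]+\tfrac12\phi_{k,u}[\partial_2^2\chi])du+O(\lambda e^{-\lambda t/2}).
\end{align*}
Hence, up to a term of order $1/k_2$ in $\LL^2(\PP_a)$,
\[
\mathcal E_{k,a}=\int_0^{2T}\phi_{k,u}(\alpha_u^a-\alpha_u^b)du+\int_0^{2T}(\phi_{k,u}\alpha_u^b+\phi_{k,u}[\partial_2\chi])du.
\]
The first integral is bounded by $C\|a-b\|_{(0)}$. The second is bounded, does not depend on $a$, and tends to $0$ in $\PP_\star$-probability by (1) and (2).\qed

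\subsection{Proof of Theorem \ref{t:small}}

Both classes lie in $\mathcal A_1(b,\varepsilon)$, so the upper bound is Corollary \ref{c:upper} with $\beta=1$. For the lower bounds, we use Steps 1 and 2 of Section \ref{s:steps} with $\gamma=0$, $\zeta=1/2$, and a constant $\overline f$ which bounds $f_a$ on $\mathcal A_1(b,\varepsilon)$. By (\ref{reduce}), (\ref{lattice}) and (\ref{parseval}), it suffices to obtain a Bayes risk of at least $c/(N|k|^2)$ for each $k\in\mathbb K$.

\subsubsection{One delay}

Repeat Steps 3 and 4, with $\phi_{k,u}$ replaced in the definition of $\eta^\theta$ by
\[
\phi_{k,u}^\dagger:=(\chi e_k)(Y_{(u-t)^+},Y_u).
\]
Step 3 now involves the single polynomial $\sum_k\re(\ii\overline{\theta_k}e_k)$. It shows that $a^\theta\in\mathcal D_\beta(b,\varepsilon)$ on $\Theta$, and that $\Pi(\Theta^c)=O(N^{-3})$. The score is $\Sigma_k=\ii\int\phi_k^\dagger dW^{a^\theta}$, so $\E^\theta(|\Sigma_k|^2)\leqslant C$. By Lemma \ref{l:hf}, on $\Theta$,
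\begin{align*}
\re\E^\theta(\Phi_k\overline{\Sigma_k})
&=\frac2{Lk_2}\left(\re\E^\theta\left(\int_{t_0}^T\chi(Z_v)^2V_{k,v}dv\right)+o(1)\right)\\
&=\frac2{Lk_2}(\rho_kLc_\chi+o(1))\geqslant\frac c{|k|}.
\end{align*}
Inequality (\ref{vt}) gives the required bound.\qed

\subsubsection{Short memory}

Step 1 builds auxiliary laws with long memory, and Step 2 bounds their Bayes risk. Step 3 writes them as mixtures of laws with short memory, and Step 4 transfers the bound.

Choose an integer $n\geqslant2$ such that $\Delta:=t/n\leqslant L\wedge(\tau/2)$, and put $u_j:=t_0+j\Delta$ for $0\leqslant j\leqslant n+1$. Choose $\varepsilon_0\in(0,1/2]$ such that $2\varepsilon_0\|\sigma\|_\infty\leqslant\varepsilon$. Take $M:=N^{1/(16n)}$ and $r:=N^{-1/2}$, with $N$ large. We work under $\PP_b$, and write $W:=Y-\int_0^\cdot\alpha_u^bdu$. Since $b$ is Markovian, the increments of $W$ on an interval are Borel functions of the path on that interval.

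{\bf Step 1.} For $1\leqslant j\leqslant n-1$, consider the martingale
\[
\Gamma_{j,u}:=\varepsilon_0e^{-(u_{j+1}-u)/2}\sin(W_u-W_{u_j})\ ;\quad u\in[u_j,u_{j+1}].
\]
It starts from $0$, and both it and its integrand are bounded by $\varepsilon_0$. Put $\Gamma_j:=\Gamma_{j,u_{j+1}}$ and $\Xi:=\prod_{j=1}^{n-1}\Gamma_j^2$. The variable $\Xi$ is $\F_{u_n}$-measurable and almost surely positive.

For $k\in\mathbb K$, $v\in[u_0,u_1]$ and $u\in[u_n,u_{n+1}]$, consider
\begin{align*}
G_{k,v,u}&:=\int_{u_n}^{u\wedge(v+t)}\lambda e^{-\lambda(v+t-x)}e^{\ii k_2Y_x}dW_x\\
&=\frac\lambda{\ii k_2}\left[e^{-\lambda(v+t-x)}e^{\ii k_2Y_x}\right]_{x=u_n}^{x=u\wedge(v+t)}
-\int_{u_n}^{u\wedge(v+t)}\lambda e^{-\lambda(v+t-x)}e^{\ii k_2Y_x}\alpha_x^bdx.
\end{align*}
The second line comes from It\^o's formula, and defines $G_{k,v,u}$ for every path. This martingale is bounded by $CM$, and its integrand by $M^2$. Put $G_{k,v}:=G_{k,v,u_{n+1}}$. By the stochastic Fubini theorem,
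\begin{equation}\label{psi}
\int_{u_0}^{u_1}e^{\ii k_1Y_v}G_{k,v}dv=\int_{u_n}^{u_{n+1}}\psi_{k,u}dW_u,
\end{equation}
where, for $v\in[u_0,u_1]$,
\[
\psi_{k,v+t}:=e_k(Z_v)\int_0^{u_1-v}\lambda e^{-\lambda\delta}e^{\ii k_1(Y_{v+\delta}-Y_v)}d\delta.
\]
Thus $|\psi_k|\leqslant1$ and $|\psi_{k,v+t}-e_k(Z_v)V_{k,v}|\leqslant e^{-\lambda(u_1-v)}$.

By It\^o's isometry, $\E_b(|G_{k,v}-G_{k,v'}|^2)\leqslant2\lambda^2|v-v'|$. So the integrand on the left-hand side of (\ref{psi}) is $1/2$-H\"older in $\LL^2(\PP_b)$, with constant $CM^2$. Let $\Psi_k$ be the Riemann sum of this integral with $\lceil M^6\rceil$ equal steps. Then,
\[
\left\|\Psi_k-\int_{u_n}^{u_{n+1}}\psi_{k,u}dW_u\right\|_{\LL^2(\PP_b)}\leqslant\frac CM.
\]
By expanding each $e^{\ii k_1Y_v}$ into its cosine and sine, we can write
\[
\sum_{k\in\mathbb K}\re(\ii\overline{\theta_k}\Psi_k)=\mathbf A\cdot\mathbf B_{u_{n+1}}^\theta,
\]
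a scalar product in $\R^d$ with $d\leqslant CM^8$. The coordinates of $\mathbf A$ are bounded by $1$, and depend on the path on $[u_0,u_1]$. The coordinates of $\mathbf B_u^\theta$ are martingales on $[u_n,u_{n+1}]$, which start from $0$ and depend on the path on $[u_n,u]$. They and their integrands are bounded by $CrM^2$. By the choice of $M$,
\begin{equation}\label{tiny}
d^{n-1}rM^2\leqslant CM^{-6}\longrightarrow0.
\end{equation}
In particular,
\[
D^\theta:=1+\Xi\,\mathbf A\cdot\mathbf B_{u_{n+1}}^\theta\in[1/2,3/2]
\]
is a probability density with respect to $\PP_b$. Let $\PP^\theta$ be the corresponding law.

{\bf Step 2.} The score is $\Sigma_k=\ii\Xi\Psi_k/D^\theta$, so $\E^\theta(|\Sigma_k|^2)\leqslant C$. Since $\Xi$ is $\F_{u_n}$-measurable, it can be moved inside the stochastic integral in (\ref{psi}). By It\^o's isometry and Lemma \ref{l:hf} with $a=b$,
\begin{align*}
\re\E^\theta(\Phi_k\overline{\Sigma_k})
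&=\frac2{Lk_2}\left(\re\E_b\left(\Xi\int_{u_n}^{u_{n+1}}\phi_{k,u}\overline{\psi_{k,u}}du\right)+o(1)\right)\\
&=\frac2{Lk_2}\left(\rho_k\E_b\left(\Xi\int_{u_0}^{u_1}\chi(Z_v)dv\right)+o(1)\right)\geqslant\frac c{|k|}.
\end{align*}
The last expectation is positive because $\chi\geqslant0$, $\chi\neq0$, and $Z_v$ has full support. By (\ref{vt}),
\begin{equation}\label{aux}
\int\E^\theta(|\widetilde\Phi_k-\E^\theta(\Phi_k)|^2)d\Pi\geqslant\frac c{N|k|^2}.
\end{equation}

{\bf Step 3.} Let $\mathcal U$ be the set of the $2d$ signed coordinate vectors of $\R^d$. Given $U_1,\dots,U_{n-1}\in\mathcal U$, define a process $\mathsf m_j$ on each interval $[u_j,u_{j+1}]$ by
\begin{align*}
\mathsf m_{1,u}&:=(\mathbf A\cdot U_1)\Gamma_{1,u},\\
\mathsf m_{j,u}&:=\Gamma_{j-1}(U_{j-1}\cdot U_j)\Gamma_{j,u}\ ;\quad2\leqslant j\leqslant n-1,\\
\mathsf m_{n,u}&:=d^{n-1}\Gamma_{n-1}(U_{n-1}\cdot\mathbf B_u^\theta).
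\end{align*}
Fix the path, and let the $U_j$'s be independent and uniform on $\mathcal U$. Then,
\begin{equation}\label{relay}
\E_U\left[\prod_{j=1}^n(1+\mathsf m_{j,u_{j+1}})\right]=D^\theta.
\end{equation}
To see this, expand the product. A nonempty proper subset of $\{1,\dots,n\}$ contains exactly one of $j$ and $j+1$ for some $j<n$. The corresponding term is odd in $U_j$, so its mean is zero. The full product has mean $\Xi\,\mathbf A\cdot\mathbf B_{u_{n+1}}^\theta$, because $\E_U(U_jU_j^\top)$ is $d^{-1}$ times the identity.

We now make the $U_j$'s functions of the path. Let $n_c\in\mathbb N^*$. For each $j$, partition $\R$ into $n_c$ intervals which are equally likely for $Y_{u_j}$ under $\PP_b$. A \emph{table} $\mathsf c$ assigns an element of $\mathcal U$ to each cell of each partition. Let $U_j$ be the element assigned to the cell which contains $Y_{u_j}$, and let $D^{\theta,\mathsf c}$ be the resulting value of the product in (\ref{relay}).

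For a fixed table, $\mathsf m_{j,u}=\int_{u_j}^uH_{j,x}dW_x$ is a $\PP_b$-martingale. By (\ref{tiny}), $|\mathsf m_j|$ and $|H_j|$ are bounded by $\varepsilon_0$. Therefore $D^{\theta,\mathsf c}$ is the stochastic exponential of $\int\eta\,dW$, where
\[
\eta_u:=\sum_{j=1}^n\mathbf 1_{(u_j,u_{j+1}]}(u)\frac{H_{j,u}}{1+\mathsf m_{j,u}}
\quad\text{and}\quad|\eta_u|\leqslant2\varepsilon_0.
\]
For $u\in(u_j,u_{j+1}]$, $\eta_u$ is a Borel function of the path on $[u_{j-1},u]$, an interval of length at most $2\Delta\leqslant\tau$. By Girsanov's theorem, $D^{\theta,\mathsf c}d\PP_b$ is the law associated with the drift
\[
a^{\theta,\mathsf c}:=b+\sigma\eta\in\mathcal M_\tau(b,\varepsilon).
\]

{\bf Step 4.} Add two further independent paths, and consider the bounded variable
\[
\mathcal L_k:=\re\left[(\widetilde\Phi_k-\Phi_k(X^{N+1}))\overline{(\widetilde\Phi_k-\Phi_k(X^{N+2}))}\right].
\]
For any law of one path, the mean of $\mathcal L_k$ under the $(N+2)$-fold product is the quadratic risk of $\widetilde\Phi_k$. So the risk at $a^{\theta,\mathsf c}$ is
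\[
\E_b\left(\mathcal L_k\prod_{i=1}^{N+2}D^{\theta,\mathsf c}(X^i)\right),
\]
and the risk under $\PP^\theta$ is given by the same formula with $D^\theta$.

Draw the entries of $\mathsf c$ independently and uniformly. Outside an event of $\PP_b$-probability at most $n(N+2)^2/n_c$, the $N+2$ paths fall into distinct cells for every $j$. They then use independent entries of the table. By (\ref{relay}), the average of $\prod_iD^{\theta,\mathsf c}(X^i)$ over $\mathsf c$ is in that case $\prod_iD^\theta(X^i)$. All these densities are bounded by $2^n$, whatever $n_c$ is.

Let $n_c\to\infty$ with $N$ fixed. The risk of $\widetilde\Phi_k$, averaged over $(\theta,\mathsf c)$, converges to the left-hand side of (\ref{aux}). By (\ref{parseval}) and (\ref{lattice}),
\[
\inf_{\widetilde s}\sup_{a\in\mathcal M_\tau(b,\varepsilon)}\E_a(\|\widetilde s-s_a\|_w^2)\geqslant\frac cN\sum_{k\in\mathbb K}\frac1{|k|^2}\geqslant c\frac{\log N}N.
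\]
Together with (\ref{reduce}), this completes the proof.\qed

\subsection{Proof of Proposition \ref{p:pco}}

Step 3 is the usual PCO decomposition, as in Lacour et al. (2017) and Marie and Sacko (2025). Steps 1 and 2 replace their concentration inequalities by a splitting of frequencies. Put
\[
\nu^i:=\mu^i-s_a,\quad\nu:=\frac1N\sum_{i=1}^N\nu^i,\quad\mathfrak b_\hh:=Q_\hh\star s_a-s_a.
\]
For $A\geqslant1$, let $\mathsf P_A$ be the projection onto the frequencies $|\xi|\leqslant A$.

{\bf Step 1.} Apply Proposition \ref{p:var} with $\beta=1$, $N=1$, the Gaussian kernel and $h_1=h_2=1/A$. This gives the first bound below, and the second follows by summing over dyadic $A$:
\begin{equation}\label{low}
\E_a(\|\mathsf P_A\nu^1\|^2)\leqslant C(1+\log A)
\quad\text{and}\quad
\E_a(\|\nu^1\|_{H^{-1/4}}^2)\leqslant C.
\end{equation}
For $g\in\LL^2(\R^2)$, put $g_0:=\mathsf P_1g$ and $g_j:=(\mathsf P_{2^j}-\mathsf P_{2^{j-1}})g$. Then $\|g_j\|_\infty\leqslant C2^j\|g_j\|$, and $\PP_a(D_a>2^{j/2})\leqslant2^{-7j/2}\E_\star(D_a^8)$. By (\ref{keyX}),
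\[
\E_a(\mu(g_j)^2)\leqslant2^{j/2}\E_\star(\mu(g_j)^2)+\|g_j\|_\infty^2\PP_a(D_a>2^{j/2})\leqslant C2^{-3j/2}\|g_j\|^2.
\]
The map $g\mapsto\mu(g)$ is continuous from $\LL^2(\R^2)$ to $\LL^2(\PP_a)$, because $s_a$ is bounded. So the triangle and Cauchy-Schwarz inequalities yield
\begin{equation}\label{high}
\E_a(\nu^1(g)^2)\leqslant C\|g\|_{H^{-1/2}}^2.
\end{equation}

{\bf Step 2.} With the convention $0/0=0$, consider
\[
\mathcal Z:=\max_{\hh,\hh'\in\mathcal H_N^2}\frac{|\langle Q_\hh\star\nu,\mathfrak b_{\hh'}\rangle|}{\|\mathfrak b_{\hh'}\|}
\quad\text{and}\quad
\mathcal V(\hh):=\frac1{N^2}\sum_{i\neq j}\langle Q_\hh\star\nu^i,Q_{\hh_0}\star\nu^j\rangle.
\]
Split each inner product at the frequency $A:=|\mathcal H_N|^4$, and recall that $|Q_\hh^*|\leqslant\|K\|_1^2$. The low-frequency parts are bounded, simultaneously for all bandwidths, by
\[
C\|\mathsf P_A\nu\|
\quad\text{and}\quad
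C\left(\|\mathsf P_A\nu\|^2+\frac1{N^2}\sum_{i=1}^N\|\mathsf P_A\nu^i\|^2\right)
\]
respectively. By (\ref{high}), the high-frequency part of each of the $|\mathcal H_N|^4$ ratios in $\mathcal Z$ has second moment at most $C/(AN)$. The high-frequency part of $\mathcal V(\hh)$ is a degenerate U-statistic. By (\ref{high}), applied conditionally on one path, and by (\ref{low}), its second moment is at most
\[
\frac C{N^2}\E_a(\|\nu^1-\mathsf P_A\nu^1\|_{H^{-1/2}}^2)\leqslant\frac C{N^2\sqrt A}.
\]
Bound each maximum of squared high-frequency parts by their sum. Then,
\begin{equation}\label{max}
\E_a\left(\mathcal Z^2+\max_{\hh\in\mathcal H_N^2}|\mathcal V(\hh)|\right)\leqslant C\frac{1+\log|\mathcal H_N|}N.
\end{equation}

{\bf Step 3.} Up to a term not depending on $\hh$, the PCO criterion equals $\|\widehat s_\hh-s_a\|^2-2\Upsilon(\hh)$, where
\[
\Upsilon(\hh)=\mathcal V(\hh)+\langle Q_\hh\star\nu,\mathfrak b_{\hh_0}\rangle+\langle Q_{\hh_0}\star\nu,\mathfrak b_\hh\rangle+\langle\mathfrak b_\hh,\mathfrak b_{\hh_0}\rangle+O(1/N).
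\]
The remainder comes from centering the $\mu^i$'s in the penalty, and is at most $3\|K\|_1^4\|s_a\|_\infty/N$. Moreover, $\|\mathfrak b_\hh\|\leqslant\|\widehat s_\hh-s_a\|+\mathcal Z$. Hence,
\[
|\Upsilon(\hh)|\leqslant C\mathcal G(\|\widehat s_\hh-s_a\|+\mathcal G)
\quad\text{with}\quad
\mathcal G^2:=\mathcal Z^2+\max_{\hh'}|\mathcal V(\hh')|+\|\mathfrak b_{\hh_0}\|^2+\frac1N.
\]
Put $x:=\|\widehat s_{\widehat\hh}-s_a\|$ and $y:=\min_\hh\|\widehat s_\hh-s_a\|$. The definition of $\widehat\hh$ gives $x^2-y^2\leqslant C\mathcal G(x+y+\mathcal G)$, and then $0\leqslant x-y\leqslant C\mathcal G$. The result follows from (\ref{max}) and (\ref{bias}).\qed

\subsection{Proof of Corollary \ref{c:pco}}

The grid has $O(\log N)$ elements, and one of them is within a factor $2$ of $N^{-1/(2\beta)}$. By Propositions \ref{p:var} and \ref{p:pco}, and by (\ref{bias}),
\[
\E_a(\|\widehat s_{\widehat\hh}-s_a\|^2)^{1/2}\leqslant\left(\kappa_s(a)\frac{\log N}{\beta N}\right)^{1/2}+O\left(\sqrt{\frac{\log\log N}N}\right).
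\]
This proves the first statement. By comparing the criterion for the denominator at $\widehat\ell$ and at $h_0=N^{-1/2}$,
\[
\|\widehat f_{\widehat\ell}-\widehat f_{h_0}\|^2\leqslant\frac4{N^2}\sum_{i=1}^N\sup_{\ell\leqslant1}\|K_\ell\star\mu_1^i\|^2.
\]
So $\E_a(\|\widehat f_{\widehat\ell}-f_a\|^2)\leqslant C/N$ by (\ref{den}). Finally, (\ref{ratio}) holds for arbitrary bandwidths, and gives
\[
\|\widehat p_{\widehat\hh,\widehat\ell}-p_a\|_{I\times\R}\leqslant C(\|\widehat s_{\widehat\hh}-s_a\|+\|\widehat f_{\widehat\ell}-f_a\|).
\]
This proves the second statement.\qed

\begin{thebibliography}{99}
\bibitem{AG} Amorino, C. and Gloter, A. (2021). Minimax Rate of Estimation for Invariant Densities Associated to Continuous Stochastic Differential Equations over Anisotropic H\"older Classes. arXiv:2110.02774.
\bibitem{BB} Blanke, D. and Bosq, D. (2000). A Family of Minimax Rates for Density Estimators in Continuous Time. {\it Stochastic Analysis and Applications} 18, 871-900.
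\bibitem{B} Bosq, D. (1997). Parametric Rates of Nonparametric Estimators and Predictors for Continuous Time Processes. {\it The Annals of Statistics} 25, 982-1000.
\bibitem{CL} Castellana, J.V. and Leadbetter, M.R. (1986). On Smoothed Probability Density Estimation for Stationary Processes. {\it Stochastic Processes and their Applications} 21, 179-193.
\bibitem{CM} Comte, F. and Marie, N. (2025). Nonparametric Estimation of the Transition Density Function for Diffusion Processes. {\it Stochastic Processes and their Applications} 188.
\bibitem{DR} Dalalyan, A. and Reiss, M. (2007). Asymptotic Statistical Equivalence for Ergodic Diffusions: the Multidimensional Case. {\it Probability Theory and Related Fields} 137, 25-47.
\bibitem{GL} Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees Inequality: a Bayesian Cram\'er-Rao Bound. {\it Bernoulli} 1, 59-79.
\bibitem{KV} Kipnis, C. and Varadhan, S.R.S. (1986). Central Limit Theorem for Additive Functionals of Reversible Markov Processes and Applications to Simple Exclusions. {\it Communications in Mathematical Physics} 104, 1-19.
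\bibitem{LMR} Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator Selection: a New Method with Applications to Kernel Density Estimation. {\it Sankhya A} 79, 298-335.
\bibitem{LP} L\"offler, M. and Picard, A. (2021). Spectral Thresholding for the Estimation of Markov Chain Transition Operators. {\it Electronic Journal of Statistics} 15. arXiv:1808.08153.
\bibitem{M} Makhlouf, A. (2016). Representation and Gaussian Bounds for the Density of Brownian Motion with Random Drift. {\it Communications on Stochastic Analysis} 10.
\bibitem{MS} Marie, N. and Sacko, O. (2025). Nadaraya-Watson Type Estimator of the Transition Density Function for Diffusion Processes. arXiv:2502.14498.
\bibitem{RB} Ritov, Y. and Bickel, P.J. (1990). Achieving Information Bounds in Non and Semiparametric Models. {\it The Annals of Statistics} 18, 925-938.
\bibitem{RR} Robins, J.M. and Ritov, Y. (1997). Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models. {\it Statistics in Medicine} 16, 285-319.
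\bibitem{TT} Taguchi, D. and Tanaka, A. (2020). Probability Density Function of SDEs with Unbounded and Path-Dependent Drift Coefficient. {\it Stochastic Processes and their Applications} 130. arXiv:1811.07101.
\bibitem{V} Varadhan, S.R.S. (1969). Appendix to Euclidean Quantum Field Theory, by K. Symanzik. In {\it Local Quantum Theory} (R. Jost, ed.). New York: Academic Press.
\end{thebibliography}
\end{document}
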